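# On the universal response of bulk eigenvalues of complex i.i.d. matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvector overlaps describe the first derivative of the eigenvalues under a perturbation. This paper determines the full response, at the scale of the eigenvalue spacing, in the bulk of the spectrum of $X+M$. The matrix $M$ is deterministic and bounded. The entries of $X$ are complex and i.i.d., with isotropic covariance and finite moments, and they need not have a density. Two situations are treated:

1. Deterministic perturbations of norm $O(N^{-1/2})$ in finitely many directions, together with a rank-one perturbation of order one;
2. Independent reversible evolutions of the entries, observed at finitely many times of order $1/N$.

In both, the eigenvalues converge to the zeros of a universal random entire function. We deduce a proof of the formula for parametric correlations that Fyodorov and Lacroix-A-Chez-Toine obtained with replicas, and of their universality conjecture for complex i.i.d. matrices.

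## 1. Introduction

How does the spectrum of a non-normal matrix react to a perturbation? To first order, the answer is given by the overlaps $\mathscr O_{ij}=\langle L_i|L_j\rangle\langle R_j|R_i\rangle$ of Chalker and Mehlig [CM]. Dubach, Fares and Thomas [DFT] start from the fact that a Gaussian perturbation produces Gaussian eigenvalue velocities with covariance $\mathscr O$. They compute the limit of $\mathscr O_{11}$ for an outlier of a Ginibre matrix $G$, either conditioned or induced by the perturbation $G+tvv^*$.

An outlier is isolated, so its first derivative is a good guide to its motion. In the bulk, $\mathscr O_{ii}$ is of order $N$ [BD], and a generic perturbation of norm $N^{-1/2}$ already carries an eigenvalue to its neighbors. All orders of perturbation theory then contribute. We identify the limiting motion in this regime and prove that it does not depend on the law of the entries. The result also describes what the bulk eigenvalues of $G+tvv^*$ do while the outlier is being emitted.

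For Hermitian matrices, universality of parametric level motion was predicted by Simons and Altshuler [SA]. For complex i.i.d. matrices, bulk universality is known for the eigenvalues of a single matrix [MO] and for a diagonal overlap [O]. Correlations along a dynamics are known at mesoscopic scales [BCH]. At the microscopic scale, Fyodorov and Lacroix-A-Chez-Toine [FL] computed the two-time density correlation of the Ginibre ensemble by the replica method and conjectured that it is universal; see also [F].

The closest rigorous work is that of Vianna [V]. For ratios of independent i.i.d. matrices with bounded densities, he builds a limiting determinant from the hard edge and a Gaussian array, gives a version with several perturbation directions, and identifies its zeros with the Ginibre process. The function $F$ below follows that construction, and we claim no novelty for it. In a ratio, the spectral parameter multiplies an independent random matrix. In our problem it multiplies the identity, and the perturbations may be deterministic. The main task is to show that Gaussian arrays appear nonetheless.

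### 1.1. Organization

Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$. Throughout, $X=N^{-1/2}(\xi_{ij})$, where the $\xi_{ij}$ are independent copies of a fixed variable $\xi$ with
$$
\mathbb E\xi=\mathbb E\xi^2=0,\qquad \mathbb E|\xi|^2=1,\qquad \mathbb E|\xi|^k<\infty\quad\text{for all }k. \tag{1}
$$
Let $M$ be deterministic with $\|M\|\le C$, fix $z\in\mathbb C$, and put $\Lambda=M-z$. We assume that $z$ is *in the bulk*: there is $x=x_N\ge c>0$ such that
$$
\operatorname{tr}(\Lambda^*\Lambda+x)^{-1}=1 . \tag{2}
$$
With $Q=\Lambda^*\Lambda+x$ and $\tilde Q=\Lambda\Lambda^*+x$, define the Hermitian form
$$
\Sigma(B)=x\operatorname{tr}(\tilde Q^{-1}BQ^{-1}B^*)+\frac{|\operatorname{tr}(Q^{-2}\Lambda^*B)|^2}{\operatorname{tr}Q^{-2}} .
$$
For $M=0$, the bulk is $|z|<1$, with $x=1-|z|^2$ and $\Sigma(B)=(1-|z|^2)\operatorname{tr}BB^*+|z|^2|\operatorname{tr}B|^2$.

To describe the limit, let $\mathsf s_1^2<\mathsf s_2^2<\cdots$ be the determinantal process on $(0,\infty)$ with the Bessel kernel
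$$
\mathsf K(r,r')=\int_0^1J_0(2\sqrt{ur})J_0(2\sqrt{ur'})\,du .
$$
Let $\Gamma^{(i)}_{jl}$, $g_j$, $g'_l$ be standard complex Gaussians, independent of each other and of $\mathsf s$. Two random entire functions on $\mathbb C^d$ are defined by
$$
F(w)+\theta F^\flat(w)=\lim_{k\to\infty}\det\Big(\delta_{jl}+\frac1{\mathsf s_j}\Big(\sum_{i=1}^d w_i\Gamma^{(i)}_{jl}+\theta g_jg'_l\Big)\Big)_{j,l\le k}. \tag{3}
$$
The determinant is affine in $\theta$, and Lemma 5 shows that the limit exists. The symbol $\Rightarrow$ denotes convergence in law of zero sets with multiplicity, as defined in Section 1.2.

Section 2 treats matrices with a small Gaussian component. Section 3 removes this component and proves the next two theorems.

**Theorem 1 (Deterministic perturbations).** *Assume (1) and (2). Let $B_1=-I,B_2,\dots,B_d$ be deterministic matrices of bounded norm, let $B(w)=\sum w_iB_i$, and let $p,q$ be deterministic unit vectors. Suppose that, for some $d\times d$ matrix $T$ and all $w$,*
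$$
\Sigma(B(w))\to|Tw|^2,\qquad q^*Q^{-1}\Lambda^*p\to\mu,\qquad x\,(p^*\tilde Q^{-1}p)(q^*Q^{-1}q)\to\kappa^2 . \tag{4}
$$
*Then, as functions of $(w,t)\in\mathbb C^{d+1}$,*
$$
\det\big(X+M-z+N^{-1/2}B(w)+t\,pq^*\big)\ \Rightarrow\ (1+\mu t)F(Tw)+\kappa t\,F^\flat(Tw). \tag{5}
$$

Condition (4) always holds along subsequences. The coordinate $\zeta=w_1$ is the rescaled spectral parameter. Random directions independent of $X$ are covered by conditioning.

For example, take the model $X+tvv^*$, whose Gaussian case is studied in [DFT]. Its eigenvalues $z+\zeta/\sqrt N$ near a point $|z|<1$ converge, jointly in $t$, to the zeros of
$$
(1-t\bar z)F(\zeta)+t\sqrt{1-|z|^2}\,F^\flat(\zeta),
$$
whether or not $v$ is localized.

**Theorem 2 (Evolving entries).** *Assume (1) and (2). Let $(\xi_1,\dots,\xi_m)$ be an $N$-dependent coupling of copies of $\xi$ in which every pair is exchangeable and*
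$$
x\,N\,\mathbb E|\xi_k-\xi_l|^2\to a_{kl}<\infty .
$$
*Build $X_1,\dots,X_m$ from independent copies of this vector, one for each entry. Choose $b_k\in\mathbb R^{m-1}$ with $|b_k-b_l|^2=a_{kl}$. Then the point processes*
$$
\big\{\sqrt{N\Sigma(I)}\,(\lambda-z):\ \lambda\in\operatorname{Sp}(X_k+M)\big\},\qquad k=1,\dots,m,
$$
*converge jointly in law to the zero sets of $F(\cdot,b_k)$. All joint moments of linear statistics converge as well, for test functions that are bounded, compactly supported and continuous almost everywhere.*

Section 4 studies the limit.

**Theorem 3 (The limiting motion).**

*(a) The law of the zero set of $F$ is invariant under translations and unitary maps of $\mathbb C^d$. On each fixed complex line it is the Ginibre process of intensity $1/\pi$.*

*(b) Let $a=|b-b'|^2>0$, and let $\varphi,\psi$ be real test functions as in Theorem 2. Then*
$$
\operatorname{Cov}\Big(\sum_{F(\zeta,b)=0}\varphi(\zeta),\sum_{F(\zeta,b')=0}\psi(\zeta)\Big)=\frac1{\pi^2}\iint\varphi(\zeta)\psi(\zeta')\,c_a(|\zeta-\zeta'|^2)\,d^2\zeta\,d^2\zeta',
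$$
*where*
$$
c_a(u)=\frac{2a^2}{(a+u)^3}-e^{-(a+u)}-\int_0^1\big(2a+a^2(1-s)\big)s^2e^{-s(a+u)}ds . \tag{6}
$$

*(c) For $d=2$, almost surely, the zeros of $F(\cdot,\tau)$ form analytic paths $\zeta_i(\tau)$ that are defined for all real $\tau$ and never collide.*

Formula (6) is equation (5) of [FL]. Suppose that $M=0$ and that each entry is resampled at rate one for a time $\tau/N$. Theorem 2 then applies with $a=2\tau(1-|z|^2)$, which is the value predicted there. Taking indicators of discs proves their conjecture on the number covariance for these matrices, including those with entries $(\pm1\pm i)/\sqrt2$. Theorem 2 also gives the finite-dimensional distributions of the bulk limit of the non-Hermitian Ornstein–Uhlenbeck process.

The nonlinear counterpart of the velocity formula of [DFT] is as follows.

**Corollary 4 (Trajectories).** *Assume (1) and (2). Let $B$ be deterministic and bounded, and suppose that*
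$$
\Sigma(\tau B-\zeta I)\to\beta^2|\zeta-V\tau|^2+\gamma^2|\tau|^2
$$
*for some $\beta>0$, $\gamma\ge0$ and $V\in\mathbb C$. Let $\lambda_i(t)$ be the eigenvalue paths of $X+M+tB$. The rescaled paths $\sqrt N(\lambda_i(\tau/\sqrt N)-z)$ that start in a fixed disc converge jointly in law to those of the paths*
$$
\tau\mapsto V\tau+\beta^{-1}\zeta_i(\gamma\tau)
$$
*that start in this disc. The convergence is locally uniform in $\tau\in\mathbb R$, with all derivatives.*

Section 5 comments on the scope of these results. The appendix contains the hard edge asymptotics used in Section 2.

### 1.2. Notations and assumptions

The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. An event has *overwhelming probability* if its complement has probability $O(N^{-D})$ for every $D$. We write $Y\prec Y'$ if, for every $\delta>0$, $|Y|\le N^\delta Y'$ with overwhelming probability.

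For random entire functions, $D_N\Rightarrow D$ means that the distributions $\partial_i\bar\partial_j\log|D_N|$, which form the current of integration on the zero set, converge jointly in law. Equivalently, there is a coupling in which, on each ball, $e_ND_N\to D$ uniformly for some zero-free holomorphic functions $e_N$. Indeed, positive closed currents of bounded mass have local potentials bounded in $L^1$, so the equivalence follows from the theorems of Skorokhod and Montel.

Let $H=X+\Lambda=\sum_js_ju_jv_j^*$, with singular values $s_1\le\dots\le s_N$. For any matrix $Y$, let $\widehat Y=\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$. Put
$$
\mathcal G=(\widehat H-i\eta)^{-1},\qquad \mathcal M=(\widehat\Lambda-i\omega)^{-1},\qquad \omega=\eta+\omega\operatorname{tr}(\Lambda^*\Lambda+\omega^2)^{-1},\quad\omega>0 .
$$
We use the single-resolvent local law of [CEHS]. Under (2), for $N^{-1}\le\eta\le N^{10}$ and deterministic unit vectors $e,e'$,
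$$
\operatorname{tr}(\mathcal G-\mathcal M)\prec\frac1{N\eta},\qquad e^*(\mathcal G-\mathcal M)e'\prec\frac1{\sqrt{N\eta}} . \tag{7}
$$
This is uniform over bounded $\Lambda$ satisfying (2) and over entry laws satisfying (1) with given moment bounds.

Since $\omega-\eta\asymp1$ for $\eta\le1$, (7) has the following standard consequences. First, $\#\{j:s_j\le s\}\prec1+Ns$. Second, for fixed $\varepsilon>0$ and with overwhelming probability,
$$
s_k\asymp\frac kN,\qquad \sum_{j\le k}\big(|u_j^*p|^2+|v_j^*q|^2\big)\le\frac{Ck}N\qquad(k\ge N^\varepsilon). \tag{8}
$$
Third, let $\mathcal L_\eta(H)=\frac12\log\det(H^*H+\eta^2)$. Integrating (7) in $\eta$ gives
$$
2\mathcal L_\eta(H)-N\phi_\eta(\Lambda)\prec1,\qquad \phi_\eta(\Lambda)=\max_{r>0}\big[\operatorname{tr}\log(\Lambda^*\Lambda+r)-(\sqrt r-\eta)^2\big]. \tag{9}
$$
The maximum is attained at $r=\omega^2\ge x$ and is nondegenerate. Hence $\phi_\eta(\Lambda+\theta B)$ is smooth near $(\eta,\theta)=(0,0)$, uniformly in $N$. Implicit differentiation gives
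$$
\partial_\theta\bar\partial_\theta\,\phi_0(\Lambda+\theta B)\big|_{\theta=0}=\Sigma(B). \tag{10}
$$

We also use the least singular value bound of Tao and Vu [TV1]. For every $D$ there is $C_D$ such that, uniformly over bounded $\Lambda$,
$$
\mathbb P(s_1\le N^{-C_D})=O(N^{-D}). \tag{11}
$$
For matrices with an independent Ginibre component of polynomial size, (11) follows directly by considering the distance from each column to the span of the others.

Finally, (2) is preserved, with a smaller $c$, when $\Lambda$ is changed by a matrix of rank one or of norm $o(1)$.

## 2. Response of a matrix with a Gaussian component

Let $\varepsilon>0$ be a sufficiently small absolute constant and put $\sigma^2=N^{-\varepsilon}$. In this section $X$ is replaced by
$$
X^\sigma=\sqrt{1-\sigma^2}\,\tilde X+\sigma G .
$$
Here $G$ is an independent Ginibre matrix with entries of variance $1/N$. The entry law of $\tilde X$ may depend on $N$, and satisfies (1) with uniform moment bounds. The condition $B_1=-I$ is not needed for the convergence proved in this section.

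We write $Y\lesssim Y'$ for $|Y|\le N^{C\varepsilon}Y'$ with $C$ absolute, and $O_\lesssim(Y')$ for such a quantity. This notation absorbs logarithms and powers of $\sigma^{-1}$.

Write $H=\sigma(A+G)$, and let $y>0$ solve $\operatorname{tr}(A^*A+y)^{-1}=1$. Apply (7) to $\sigma A$ at $\eta\asymp\sigma^2$. With overwhelming probability,
$$
\|A\|\le C/\sigma,\qquad y=\sigma^2(x+o(1)). \tag{12}
$$
We condition on such an $A$ whenever we use the Gaussian law of $G$.

The first lemma reduces determinants like (3) to their finite corners.

**Lemma 5 (Truncation).** *Let $\mathsf C$ be a random $n\times n$ matrix whose law is invariant under multiplication of its rows by phases. Suppose that its principal minors satisfy $\mathbb E|\det\mathsf C_I|^2\le\beta^{|I|}|I|!$. For $a_j\ge0$, put $\Delta_k=\det(\delta_{jl}+\sqrt{a_j}\,\mathsf C_{jl})_{j,l\le k}$. Then*
$$
\mathbb E|\Delta_n-\Delta_k|^2\le\int_0^\infty e^{-u}\Big[\prod_{j\le n}(1+\beta ua_j)-\prod_{j\le k}(1+\beta ua_j)\Big]du . \tag{13}
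$$
*The right side tends to $0$ as $k\to\infty$, uniformly in $n\ge k$ and for $(a_j)$ in a compact subset of $\ell^1$.*

*Proof.* Expand $\Delta_k=\sum_{I\subset\{1,\dots,k\}}\det\mathsf C_I\prod_{j\in I}\sqrt{a_j}$. Phase invariance makes distinct minors orthogonal, and $m!=\int u^me^{-u}du$ gives (13). On a compact subset of $\ell^1$ the tails $\sum_{j>k}a_j$ are uniformly small. Choose $k_0$ with $\beta\sum_{j>k_0}a_j\le\frac12$. The integrand is then at most $e^{-u/2}(1+Cu)^{k_0}\beta u\sum_{j>k}a_j$. ∎

The array in (3) satisfies these hypotheses locally uniformly in $(w,\theta)$. Also $\sum\mathsf s_j^{-2}<\infty$ almost surely, because $\mathsf K(r,r)\le C(1+r)^{-1/2}$. By the mean value inequality for holomorphic functions, (3) converges locally uniformly in probability.

The next lemma is proved in the appendix.

**Lemma 6 (Hard edge).** *Given $A$ as in (12), the points $r_j=xN^2s_j^2$ converge in law, as a point process on $[0,\infty)$, to $(\mathsf s_j^2)$. On $[0,N^{1/3}]$, their $k$-point correlation function is at most $C_k\prod_{i\le k}(1+r_i)^{-1/2}$.*

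We turn to the singular vectors. Give each pair $(u_j,v_j)$ an independent uniform common phase. Let $\mathcal F_k$ be generated by $A$, by all the singular values, and by the pairs $(u_j,v_j)$ with $j>k$.

Lebesgue measure on matrices is invariant under left and right unitary multiplication. Therefore, given $\mathcal F_k$, the frames $(u_j)_{j\le k}$ and $(v_j)_{j\le k}$ have density proportional to $e^{\mathcal H_k}$ with respect to two independent Haar frames of their spans, where
$$
\mathcal H_k=\frac{2N}\sigma\operatorname{Re}\sum_{j\le k}s_j\,u_j^*Av_j . \tag{14}
$$
For a matrix $B$, put $b_{jl}=u_j^*Bv_l$ and $b^{[k]}=(b_{jl})_{j,l\le k}$. The singular values of $b^{[k]}$ are $\mathcal F_k$-measurable. The following estimate is the main step of the proof.

**Lemma 7 (Norm of the low blocks).** *With probability $1-O(N^{-1/3})$, for all $B\in\{A,B_1,\dots,B_d\}$ and all $k\ge N^\varepsilon$,*
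$$
\|b^{[k]}\|\lesssim\sqrt{k/N}.
$$

*Proof. Step 1: a free inequality.* Take the reduced free product of $(M_N(\mathbb C),\operatorname{tr})$ with the algebra generated by two creation operators $\ell_1,\ell_2$ on full Fock space, in the vacuum state. In this algebra
$$
\ell_i^*Y\ell_j=\delta_{ij}\operatorname{tr}Y\qquad(Y\in M_N(\mathbb C)),
$$
and $\mathsf c=\ell_1+\ell_2^*$ is a circular element free from the matrices. The use of creation operators for norm bounds is in the spirit of [L].

Put $h=A+\mathsf c$, $R=A^*A+y$ and $\tilde R=AA^*+y$. Let $u,v$ be vectors of norm at most one, and set $e^2=\|hv\|^2+\|h^*u\|^2$. Define
$$
r=v+A^*\tilde R^{-1}\ell_1v-R^{-1}\ell_2\ell_2^*v .
$$
Expanding, with $RA^*=A^*\tilde R$ and $\operatorname{tr}R^{-1}=1$, we find
$$
\begin{aligned}
\langle r,Rr\rangle&=\langle v,Rv\rangle+(1-y)\|v\|^2+2\operatorname{Re}\langle Av,\ell_1v\rangle-\|\ell_2^*v\|^2\\
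&=\|(A+\ell_1)v\|^2-\|\ell_2^*v\|^2\ \lesssim\ \|hv\| .
\end{aligned}
$$
As $R\ge y$, this gives the first line below. The second is the same statement for $h^*$.
$$
\begin{aligned}
v&=-A^*\tilde R^{-1}\ell_1v+R^{-1}\ell_2\ell_2^*v+O_\lesssim(\sqrt e),\\
u&=-AR^{-1}\ell_2u+\tilde R^{-1}\ell_1\ell_1^*u+O_\lesssim(\sqrt e).
\end{aligned}
$$
Insert both into $\langle u,Bv\rangle$. Two of the four terms vanish, and the other two give
$$
\begin{aligned}
\langle u,Bv\rangle&=-\operatorname{tr}(R^{-2}A^*B)\langle u,\mathsf cv\rangle+O_\lesssim(\sqrt e)\\
&=\operatorname{tr}(R^{-2}A^*B)\langle u,Av\rangle+O_\lesssim(\sqrt e).
\end{aligned}
$$
For $B=A$, the coefficient is $1-y\operatorname{tr}R^{-2}\le1-y$. Hence $\langle u,Av\rangle\lesssim\sqrt e$, and then $\langle u,Bv\rangle\lesssim\sqrt e$ for each of our matrices $B$. Minimizing $e^2-N^{C\varepsilon}\eta^{3/2}\sqrt e$ over $e$ yields the operator inequality
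$$
\widehat h^{\,2}-\eta^{3/2}\widehat B\ \ge\ -N^{C\varepsilon}\eta^2\qquad(\eta>0). \tag{15}
$$

*Step 2: large blocks.* We use [CGP, Theorem 1.1]. Let $P$ be a fixed self-adjoint polynomial in independent GUE matrices and in deterministic matrices $Z\in M_N\otimes M_2$. Then the expected normalized trace of $f(P)$ differs from its free value by at most $N^{-2}\|f\|_{C^6}$ times a polynomial in $\|Z\|$.

Apply this to the left side of (15), with $G$ in place of $\mathsf c$. Take $f\ge0$ equal to $0$ above the bound in (15) and to $1$ below twice that bound. Its free value is zero, and $\|f\|_{C^6}\lesssim1+\eta^{-12}$. For $\eta\ge N^{-1/20}$, the inequality (15) with a doubled right side therefore holds for $A+G$, outside an event of probability $\lesssim N^{-2/5}$.

Test it on unit vectors $u,v$ in the left and right singular spaces of $A+G$ below $\eta$. This gives $u^*Bv\lesssim\sqrt\eta$. A union bound over dyadic $\eta$, together with (8), proves the lemma for $k\ge K:=\lfloor N^{19/20}\rfloor$.

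*Step 3: small blocks.* Condition on $\mathcal F_K$, on the event where the bounds on $s_k$ in (8) and the bound for $k=K$ hold. Condition also on the determinants of the two frames, relative to fixed bases of their spans. We obtain a measure proportional to $e^{\mathcal H_K}$ on $SU(K)^2$.

For the Hilbert–Schmidt metric, the Ricci curvature is $K/2$. By the bound for $B=A$, the Hessian of $\mathcal H_K$ is
$$
\lesssim Ns_K\sqrt{K/N}\lesssim KN^{-1/40}.
$$
The Bakry–Émery criterion [AGZ, Section 4.4] shows that $1$-Lipschitz functions are sub-Gaussian with variance parameter $C/K$. For unit vectors $\alpha,\alpha'$, the function $\alpha^*b^{[K]}\alpha'$ has Lipschitz constant $\lesssim\sqrt{K/N}$. It is thus sub-Gaussian about its mean, with variance parameter $\lesssim1/N$.

It remains to bound the means. Multiplying both frames by the same diagonal matrix of $SU(K)$ preserves the measure, so $\mathbb Eb_{jl}=0$ for $j\ne l$.

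For the diagonal, rotate $u_j$ by $e^{i\vartheta}$ and $u_l$ by $e^{-i\vartheta}$, where $l=1$ if $j\ge2$ and $l=2$ if $j=1$. The variable $\Theta=\partial_\vartheta\mathcal H_K$ is real, with standard deviation $\lesssim\sqrt N s_{\max(j,2)}$. Integration by parts gives
$$
(i-\mathbb E\Theta)\,\mathbb Eb_{jj}=\operatorname{Cov}(b_{jj},\Theta).
$$
Since $|i-\mathbb E\Theta|\ge1$, we get $\mathbb Eb_{jj}\lesssim s_{\max(j,2)}$.

Now let $\alpha,\alpha'$ run over a $\frac14$-net of the unit sphere of $\mathbb C^k$, which has size $e^{O(k)}$. With conditional probability at least $1-e^{-k}$,
$$
\|b^{[k]}\|\lesssim\sqrt{k/N}+s_k\lesssim\sqrt{k/N}.
$$
Summing the failure probabilities over $k\ge N^\varepsilon$ finishes the proof. ∎

From now on, put $J=\lfloor N^{1/20}\rfloor$ and $\eta=\sqrt J/N$. The subscripts $0$ and $1$ refer to the blocks of indices $j\le J$ and $j>J$. Thus $S=\operatorname{diag}(s_j)$ has blocks $S_0,S_1$. Likewise, $p_0,p_1$ are the blocks of $(u_j^*p)_j$, and $q_0,q_1$ are those of $(v_j^*q)_j$.

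By Lemma 7, $\mathcal H_J\lesssim J^{5/2}N^{-1/2}$, uniformly over the two frames. Therefore, on an $\mathcal F_J$-measurable event of probability $1-O(N^{-1/3})$,
$$
\text{the conditional density of the two }J\text{-frames with respect to Haar measure is }1+o(1). \tag{16}
$$

We also need weighted versions of Lemma 7. Cut the indices into dyadic shells, the first being $j\le\sqrt J$. The block of $b$ between shells of sizes $k\le k'$ has norm $\lesssim\sqrt{k'/N}$ and rank $O(k)$. With $W=(S^2+\eta^2)^{-1/4}$, summing over shells gives
$$
\|WbW\|\lesssim\eta^{-1/2},\qquad\|WbW\|_2^2\lesssim N,\qquad \|b_{01}S_1^{-1/2}\|+\|S_1^{-1/2}b_{10}\|\lesssim1 . \tag{17}
$$
In the same way, (8) gives $\|S_1^{-1/2}p_1\|+\|S_1^{-1/2}q_1\|\lesssim1$.

**Lemma 8 (Variances).** *For each fixed $B=B(w)$, with probability $1-O(N^{-1/6})$,*
$$
\frac{xN}{J^2}\|b_{00}\|_2^2=\Sigma(B)+o(1),\qquad\frac NJ\|p_0\|^2=p^*\tilde Q^{-1}p+o(1),\qquad\frac NJ\|q_0\|^2=q^*Q^{-1}q+o(1).
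$$
*Moreover, $q_1^*S_1^{-1}p_1\to\mu$ in probability.*

*Proof.* Let $\mathcal G_\theta$ be the resolvent associated with $H+\theta B$, and let $\mathbf B=\left(\begin{smallmatrix}0&B\\0&0\end{smallmatrix}\right)$. Put $\pi_j=\eta/(s_j^2+\eta^2)$ and
$$
Y(\theta)=2\,\partial_\theta\bar\partial_\theta\mathcal L_\eta(H+\theta B)=-\operatorname{Tr}(\mathcal G_\theta\mathbf B\mathcal G_\theta\mathbf B^*),\qquad\text{so that}\quad Y(0)=\sum_{j,l}\pi_j\pi_l|b_{jl}|^2 .
$$
Let $\varrho=J^{1/8}N^{-1/2}$. For $|\theta|\le\varrho$, the resolvent expansion and the first bound in (17) give
$$
\big\||\mathcal G|^{-1/2}(\mathcal G_\theta-\mathcal G)|\mathcal G|^{-1/2}\big\|\lesssim\varrho\,\eta^{-1/2}=J^{-1/8}.
$$
The second bound in (17) then gives $Y(\theta)-Y(0)\lesssim NJ^{-1/8}$.

Average $Y$ against a smooth probability density on the scale $\varrho$, and integrate by parts twice. By (9) and (10), the average is $N\Sigma(B)+o(N)+O_\lesssim(\varrho^{-2})$. Hence $Y(0)=N\Sigma(B)+o(N)$.

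By (17), the terms with $\max(j,l)>J$ contribute $\lesssim N\eta/s_J\lesssim NJ^{-1/2}$. So, with probability $1-O(N^{-1/3})$,
$$
Y_J:=N^{-1}\sum_{j,l\le J}\pi_j\pi_l|b_{jl}|^2=\Sigma(B)+o(1).
$$
By Markov's inequality, the probability of failure given $\mathcal F_J$ is at most $N^{-1/6}$, outside an event of probability $O(N^{-1/6})$. The bound on $\|b_{00}\|$ gives $Y_J\le J$ for every choice of the two frames. Thus $\mathbb E[Y_J|\mathcal F_J]=\Sigma(B)+o(1)$.

On the other hand, (16) gives
$$
\mathbb E[Y_J|\mathcal F_J]=(1+o(1))\,\frac{\|b_{00}\|_2^2}{NJ^2}\Big(\sum_{j\le J}\pi_j\Big)^2,
$$
and $\sum_{j\le J}\pi_j=N(\sqrt x+o(1))$ by (7) and (8). This proves the first formula.

The isotropic part of (7) gives $\sum_j\pi_j|u_j^*p|^2=\sqrt x\,p^*\tilde Q^{-1}p+o(1)$. By (8), the terms with $j>J$ contribute $O(J^{-1/2})$. The same conditional averaging proves the formula for $p_0$, and likewise the one for $q_0$.

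Finally, the off-diagonal block of (7) gives
$$
\sum_j\frac{s_j}{s_j^2+\eta^2}(q^*v_j)(u_j^*p)=q^*Q^{-1}\Lambda^*p+o(1).
$$
The sum over $j>J$ differs from $q_1^*S_1^{-1}p_1$ by $\lesssim\eta^2/s_J^2$. For Haar frames, the terms with $j\le J$ are orthogonal. Their sum has second moment at most $CN^{-2}\sum_j(s_j^2+\eta^2)^{-1}\le C/(N\eta)$, which tends to zero. ∎

**Proposition 9.** *The convergence (5) holds for $X^\sigma$. Moreover, let $n_N$ be the number of eigenvalues of $X^\sigma+M$ within $R/\sqrt N$ of $z$, for a fixed $R$. There is an event $\mathcal E$ of probability $1-O(N^{-1/6})$ such that $n_N\mathbf 1_{\mathcal E}$ has bounded moments of all orders.*

*Proof.* Keep $(w,t)$ in a fixed ball, and put $E=S+N^{-1/2}b(w)$, where $b(w)$ is the matrix of $B(w)$ in the singular bases. By (17), $E_{11}$ is invertible and
$$
\|S_1^{1/2}E_{11}^{-1}S_1^{1/2}-I\|\lesssim J^{-1/4}.
$$
Define
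$$
\begin{gathered}
C=E_{00}-E_{01}E_{11}^{-1}E_{10},\qquad \mu_N=q_1^*E_{11}^{-1}p_1,\\
\tilde p=p_0-E_{01}E_{11}^{-1}p_1,\qquad\tilde q=q_0^*-q_1^*E_{11}^{-1}E_{10},\\
F_N(w)+\theta F_N^\flat(w)=\det(C+\theta\tilde p\tilde q)/\det S_0 .
\end{gathered}
$$
By the Schur complement formula, the determinant in (5) equals
$$
(1+t\mu_N)F_N+tF_N^\flat
$$
up to a zero-free holomorphic factor. By Lemma 8, $\mu_N\to\mu$ in probability, uniformly in $w$.

Let $\mathsf S=N\sqrt x\,S_0$. By (8) and (17), $F_N+\theta F_N^\flat=\det(I+\mathsf S^{-1}\mathsf C)$, where
$$
\mathsf C=\sqrt{xN}\,b_{00}(w)+\theta N\sqrt x\,p_0q_0^*+\mathsf R,\qquad\|\mathsf R\|_2\lesssim\sqrt J .
$$
Rotating the two frames by unitaries $U,V$ replaces each of the three terms $Z$ by $U^*ZV$. By (16), we may take $U,V$ to be independent and Haar distributed given $\mathcal F_J$. Let $\mathcal E\in\mathcal F_J$ be the event on which (16), the bounds on $s_k$ in (8), and these norm estimates hold, including the three in Lemma 8 for $B_1,\dots,B_d$.

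*Finite corners.* An entry of $U^*\mathsf RV$ has second moment $\lesssim1/J$, so this term is negligible. Put $\mathsf B_i=\sqrt{xN}\,(b_i)_{00}$, where $b_i$ is the matrix of $B_i$. Up to multiplication by $k\times k$ matrices tending to the identity, the first $k$ columns of $U$ and $V$ are $\mathbf g_j/\sqrt J$ and $\mathbf g'_l/\sqrt J$, for independent standard Gaussian vectors $\mathbf g_j,\mathbf g_l'$.

Given the $\mathbf g'_l$, the variables $\mathbf g_j^*\mathsf B_i\mathbf g'_l/J$ are complex Gaussian and independent for different $j$. Since $\|\mathsf B_i\|\lesssim\sqrt J$, their covariances are
$$
J^{-2}\,\mathbf g_{l'}'^*\mathsf B_{i'}^*\mathsf B_i\mathbf g'_l=\delta_{ll'}J^{-2}\operatorname{Tr}(\mathsf B_{i'}^*\mathsf B_i)+o_{\mathbb P}(1).
$$
For the same reason, their covariances with $\mathbf g_j^*p_0/\|p_0\|$ tend to zero. By Lemma 8 and polarization, every finite corner of $\mathsf C$ converges, conditionally on $\mathcal F_J$, to the corner of
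$$
\Big(\sum_i(Tw)_i\Gamma^{(i)}_{jl}+\theta\kappa\,g_jg'_l\Big)_{j,l}.
$$

*Truncation.* On $\mathcal E$ we have $\|\mathsf C\|_2=O(J)$. Let $e_m$ denote the elementary symmetric polynomial of the eigenvalues. For $|I|=m$, averaging on the $m$-th exterior power gives
$$
\mathbb E|\det(U^*\mathsf CV)_I|^2=\binom Jm^{-2}e_m(\mathsf C^*\mathsf C)\le\Big(\frac mJ\Big)^{2m}\frac{\|\mathsf C\|_2^{2m}}{m!}\le\beta^mm!
$$
with $\beta$ independent of $N$.

By Lemma 6, the sequence $(1/r_j)_{j\le J}$ converges in law in $\ell^1$ to $(\mathsf s_j^{-2})$. Indeed, the expected contribution of the points in $[L,N^{1/3}]$ is $O(L^{-1/2})$. Lemma 5 now gives
$$
(F_N,F_N^\flat)\to\big(F(T\,\cdot),\ \kappa F^\flat(T\,\cdot)\big)
$$
in law, locally uniformly. This proves (5).

*Moments.* Take $B(w)=-\zeta I$. Since $F_N(0)=1$, Jensen's formula bounds $n_N$ by $C+C\log\int_{|\zeta|<3R}|F_N|^2$. Put $\Xi=\sum_{j\le J}\log(1+r_j^{-3/4})$, and use
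$$
\log(1+\beta u/r)\le C(1+u)^{3/4}\log(1+r^{-3/4}).
$$
Then (13), with $k=0$, gives $\mathbb E[|F_N|^2|\mathcal F_J]\le\exp(C(1+\Xi)^4)$ on $\mathcal E$. Hence $\mathbb E[n_N^k|\mathcal F_J]\le C_k(1+\Xi)^{4k}$ on $\mathcal E$. All moments of $\Xi\mathbf 1_{\mathcal E}$ are bounded by Lemma 6. ∎

## 3. Response of a general i.i.d. matrix

We remove the Gaussian component by comparing logarithms of determinants, following the strategy of [EYY] and [TV2].

Let $\chi$ be an independent Bernoulli variable with mean $(1-\sigma^2)^3$. Give $\tilde X$ the entry law of $(1-\sigma^2)^{-3/2}\chi\,\xi$, and let $\xi^\sigma$ be the resulting entry variable of $X^\sigma$. A direct computation shows that $\xi^\sigma$ and $\xi$ have the same moments up to order three, and that their fourth moments differ by $O(N^{-\varepsilon})$.

Let $(\xi_1,\dots,\xi_m)$ be a coupling of copies of $\xi$. We compare it with a vector
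$$
\xi'_k=\alpha\xi^\sigma+\nu_k, \tag{18}
$$
where $\alpha\to1$ and $(\nu_k)$ is an independent centered Gaussian vector with $\mathbb E\nu_k^2=0$ and $\mathbb E|\nu_k|^2\to0$. Let $X_k$ and $X_k'$ be the corresponding matrices. For $\theta=(w,t)$, put $\Lambda_\theta=\Lambda+N^{-1/2}B(w)+tpq^*$.

**Lemma 10 (Comparison).** *Suppose that, for $r=2,3,4$, the mixed moments of order $r$ of the real and imaginary parts of $(\xi_k)$ and $(\xi_k')$ differ by $O(N^{r/2-2-\varepsilon})$. Let $Z$ be a finite vector of integrals*
$$
\int\psi(\theta)\log|\det(X_k+\Lambda_\theta)|\,d\theta ,
$$
*with $\psi$ bounded and compactly supported, taken over $\mathbb C^{d+1}$ or over the $\zeta$-axis. Define $Z'$ in the same way from the $X_k'$. Then, for some $c>0$,*
$$
|\mathbb E\Phi(Z)-\mathbb E\Phi(Z')|\le CN^{-c}\|\Phi\|_{C^5}.
$$
*For both ensembles, the number of eigenvalues within $R/\sqrt N$ of $z$ is $\prec1$.*

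*Proof.* Let $\delta=\varepsilon/10$.

*Regularized determinants.* First replace $\log|\det|$ by $\mathcal L_\eta$, with $N^{-1-\delta}\le\eta\le N^{-1}$. As in [KY], draw each entry vector from the second law with probability $s$ and from the first otherwise. Every interpolating matrix has i.i.d. entries, so (7) applies after normalizing the variance.

The Ward identity implies that $\eta\max_{a,b}|\mathcal G_{ab}|$ is nondecreasing in $\eta$. Hence $\max|\mathcal G_{ab}|\prec N^\delta$. By the resolvent expansion, this bound survives a change of size $\prec N^{-1/2}$ in one entry. A derivative of order $r$ of $\mathcal L_\eta$ in one entry is a sum of products of $r$ resolvent entries. So the entry derivatives of $\Phi(Z)$ of orders $1$ to $5$ are $\prec N^{5\delta}\|\Phi\|_{C^5}$, and they are always polynomially bounded.

The derivative in $s$ of $\mathbb E\Phi(Z)$ is a sum of $N^2$ differences, in each of which one entry vector changes its law. Taylor expansion in that entry bounds the sum by
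$$
N^{5\delta+o(1)}\big(N^{-\varepsilon}+N^{-1/2}\big)\|\Phi\|_{C^5}.
$$
This proves the comparison for $\mathcal L_\eta$. The argument also applies at a single $\theta$, and jointly for two values of $\eta$.

*Small singular values.* Fix $\theta$, take $\eta=N^{-1-\delta/2}$, and let $\Psi=\mathcal L_{2\eta}-\mathcal L_\eta$. If $s_1\le\eta$, then $\Psi\ge\frac12\log\frac52$. If $s_1\ge N^{-1-\delta/4}$, then $\Psi\le\frac32\eta^2\sum s_j^{-2}\prec N^{-\delta/2}$.

For $X'_k$, condition on the Gaussian matrix coming from $\nu_k$, which has norm $o(1)$. Lemma 6 then gives $\mathbb P(s_1\le N^{-1-\delta/4})=O(N^{-\delta/2})$. Comparing a smooth cutoff of $\Psi$, we obtain for both ensembles
$$
\mathbb P(s_1\le N^{-1-\delta/2})=O(N^{-c}). \tag{19}
$$

*Removing the regularization.* Put
$$
\mathcal R_\eta=\mathcal L_\eta-\log|\det|=\tfrac12\sum_j\log(1+\eta^2/s_j^2).
$$
For $\eta\le1/N$, (11) and the counting bound give $\mathcal R_\eta\prec1$ at each $\theta$. As a function of $\zeta$, the log-determinant is a sum of $N$ logarithms, so $\mathbb E\int\mathcal R_\eta^k\,d\theta=O(N^{2k})$ on compact sets. Exceptional events are therefore negligible, and $\int\mathcal R_\eta\,d\theta\prec1$.

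For $\eta=N^{-1-\delta}$, we have $\mathcal R_\eta\prec N^{-\delta}$ outside the event in (19). Thus $\mathbb E\int\mathcal R_\eta\,d\theta=O(N^{-c})$, which proves the comparison.

Finally, write a smooth eigenvalue count as $\frac1{2\pi}\int\Delta\varphi\,\log|\det|\,d^2\zeta$. Apply (9) at $\eta=1/N$. The deterministic term is $O(1)$ after integration by parts, and both errors are $\prec1$. ∎

*Proof of Theorem 1.* Apply Lemma 10 with $m=1$ and $\xi'=\xi^\sigma$, taking for $\psi$ the mixed second derivatives $\partial_i\bar\partial_j$ of test functions. Then use Proposition 9. ∎

*Proof of Theorem 2.* We construct a vector (18) with the required moments. Regard $\xi_k$ as a vector of $\mathbb R^2$, with covariance $\frac12I$. For any polynomial $g$, exchangeability gives
$$
\mathbb E[(\xi_k-\xi_1)g(\xi_1)]=-\tfrac12\,\mathbb E\big[(\xi_k-\xi_1)(g(\xi_k)-g(\xi_1))\big]. \tag{20}
$$
Expand a monomial around the diagonal $(\xi_1,\dots,\xi_1)$. By (20), every correction is at least quadratic in the differences $\xi_k-\xi_1$. Truncation at a small power of $N$ shows that each mixed moment of $(\xi_k)$ differs from its value on the diagonal by at most $N^{-1+o(1)}$.

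Take $\alpha^2=1-N^{-1+2\varepsilon}$, and prescribe the covariances
$$
\mathbb E\,\nu_k\nu_l^{\mathsf T}=\mathbb E\,\xi_k\xi_l^{\mathsf T}-\tfrac12\alpha^2I+\tfrac12\delta_{kl}N^{-1-\varepsilon}I .
$$
We check that this matrix is nonnegative. For $e_k\in\mathbb R^2$ and $e=\sum e_k$, (20) with $g$ linear gives
$$
\operatorname{Var}\Big(\sum e_k\cdot\xi_k\Big)\ge\tfrac12|e|^2-CN^{-1}|e|\max_k|e_k| .
$$
For large $N$, the negative term is dominated by $\frac12N^{-1+2\varepsilon}|e|^2+\frac12N^{-1-\varepsilon}\sum|e_k|^2$, as required.

The moments of orders $2$, $3$ and $4$ of the two vectors now differ by $O(N^{-1-\varepsilon})$, $O(N^{-1+2\varepsilon})$ and $O(N^{-\varepsilon})$. By Lemma 10, it suffices to study $X'_k=\alpha X^\sigma+W_k$, where $W_k$ is the matrix built from $\nu_k$.

Condition on the $W_k$ and divide by $\alpha$. Absorb $W_1$, which has norm $o(1)$, into the deformation. Put $B_k=\sqrt N(W_k-W_1)/\alpha$ for $k\ge2$. These matrices have bounded norm with overwhelming probability.

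Exchangeability makes $\mathbb E\xi_k\bar\xi_l$ real, and $\operatorname{tr}Q^{-1}=\operatorname{tr}\tilde Q^{-1}=1$. The law of large numbers therefore gives
$$
\Sigma\Big(-\zeta I+\sum_{k\ge2}w_kB_k\Big)=\Sigma(I)|\zeta|^2+\sum_{k,l\ge2}w_k\bar w_l\,\frac{a_{1k}+a_{1l}-a_{kl}}2+o_{\mathbb P}(1).
$$
The double sum equals $|\sum w_k(b_k-b_1)|^2$. Also $\Sigma(I)\asymp1$, and we may assume that it converges by passing to subsequences. Proposition 9 and Hurwitz's theorem give the convergence of the $m$ point processes. Here we use Theorem 3(a), whose proof relies only on Section 2, to see that the slices do not vanish identically and to translate by $b_1$.

For the moments, Proposition 9 and the bound $n_N\prec1$ show that local eigenvalue counts of $X^\sigma+M$ have bounded moments. Transfer this to $X+M$ by Lemma 10, taking for $\Phi$ a power of a smooth count, cut off at a sufficiently small power of $N$. Each $X_k$ has the law of $X$, so products of linear statistics are uniformly integrable by Hölder's inequality. ∎

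## 4. The limiting motion

Since the limit is universal, we may compute it in the most symmetric model. Let $G_0,\dots,G_d$ be independent $n\times n$ Ginibre matrices. Proposition 9, with $\Lambda=0$ and $B_i=G_i$, gives
$$
D_n(w)=\det\Big(G_0+n^{-1/2}\sum_iw_iG_i\Big)\ \Rightarrow\ F(w).
$$

*Proof of Theorem 3.* (a) The tuple $(G_0,\dots,G_d)$ is invariant under $U(d+1)$. The subgroup $U(d)$ gives unitary invariance. The plane rotation that takes $(1,0)$ to the direction of $(1,w_0/\sqrt n)$ acts on $w$ by a projective map, which tends locally uniformly to $w\mapsto w+w_0$. This gives translation invariance.

On the first coordinate axis, the zeros of $D_n$ form the spherical ensemble [K]. It is determinantal, with kernel $(1+\zeta\bar\zeta'/n)^{n-1}$ relative to $\pi^{-1}(1+|\zeta|^2/n)^{-n-1}d^2\zeta$. It converges to the Ginibre process, and its local counts have bounded moments. Parallel slices are dilations of it by factors tending to $1$.

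(b) Let $Y,Y'$ be $n\times n$ standard complex Gaussian matrices whose corresponding entries have correlation of squared modulus $\rho$. Up to a phase, they are two values of a stationary matrix Ornstein–Uhlenbeck process. The squared singular values of this process are nonintersecting Laguerre diffusions [KO].

Let $L_k$ be the Laguerre polynomials. By the Karlin–McGregor formula, the transition operator has orthonormal eigenfunctions
$$
\det[L_{k_i}(r_l)]/\det[L_{i-1}(r_l)],\qquad 0\le k_1<\dots<k_n,
$$
with eigenvalues $\rho^{\sum(k_i-i+1)}$. A centered linear statistic $\sum f(r_l)$ involves only those eigenfunctions in which one index $j<n$ has been replaced by some $k\ge n$. Its coefficient there is $\pm\int fL_jL_ke^{-r}dr$.

With $\gamma_E$ denoting Euler's constant, the generating function of the $L_k$ gives
$$
\sum_{j,k}\alpha^j\beta^k\int_0^\infty L_jL_k\log r\,e^{-r}dr=\frac1{1-\alpha\beta}\Big(\log\frac{(1-\alpha)(1-\beta)}{1-\alpha\beta}-\gamma_E\Big).
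$$
So for $f=\log$ and $j\neq k$, the integral is $-1/|k-j|$. Consequently
$$
\operatorname{Cov}\big(\log|\det Y|^2,\log|\det Y'|^2\big)=\sum_{l\ge1}\frac{\min(l,n)}{l^2}\,\rho^l .
$$
For $D_n(w)$ and $D_n(w')$ we have $-n\log\rho\to|w-w'|^2$. After subtracting its value at $\rho=1$, the covariance converges locally uniformly to
$$
\int_0^\infty\frac{\min(s,1)}{s^2}\big(e^{-s|w-w'|^2}-1\big)\,ds .
$$
The counting measure of a slice is $\pi^{-1}\partial_\zeta\bar\partial_\zeta\log|D_n|^2$, so the subtracted constant plays no role. Put $u=|\zeta-\zeta'|^2$. Applying $\partial\bar\partial$ in both variables amounts to applying $(\partial_uu\partial_u)^2$, and
$$
(\partial_uu\partial_u)^2e^{-su}=s^2(2-4su+s^2u^2)e^{-su}=s^2\,\partial_s^2(s^2e^{-su}).
$$
Using uniform integrability, we obtain the covariance formula for smooth test functions, with
$$
c_a(u)=\int_0^\infty\min(s,1)\,e^{-sa}\,\partial_s^2(s^2e^{-su})\,ds .
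$$
Write $\min(s,1)=1-(1-s)_+$ and integrate by parts twice. This gives (6). The other test functions follow by approximation.

(c) Call $\tau$ *exceptional* if $F(\cdot,\tau)$ has a multiple zero or vanishes identically. By (a), almost surely no point of $\mathbb Q+i\mathbb Q$ is exceptional.

An irreducible component of the zero set is either a line $\{\tau=\mathrm{const}\}$ or projects onto an open set of values of $\tau$. In the second case it contains a simple zero of a rational slice, so $\partial_\zeta F$ has only countably many zeros on it. The exceptional set is therefore countable. Its law is translation invariant, so it almost surely misses $\mathbb R$.

Each zero thus continues analytically along the real axis, without collisions, unless it escapes to infinity. Let $\square$ be the unit square. The area formula gives
$$
\int_{|\tau|<1}\sum_{\zeta_i(\tau)\in\square}|\zeta_i'(\tau)|^2\,d^2\tau\le\int_\square\#\{|\tau|<1:F(\zeta,\tau)=0\}\,d^2\zeta .
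$$
The right side has mean one. By stationarity and the Cauchy–Schwarz inequality, $\mathbb E\sum_{\zeta_i(\tau)\in\square}|\zeta_i'(\tau)|\le1/\pi$ for every $\tau$.

Sum over the lattice translates of $\square$ and use translation invariance in $\zeta$. This gives
$$
\mathbb E\sum_{\zeta_i(0)\in\square}|\zeta_i'(\tau)|\,\mathbf 1\{\zeta_i\text{ has not escaped by time }\tau\}\le1/\pi .
$$
Every path therefore has finite length on bounded time intervals, and none escapes. The same argument, started at each rational time, shows that every zero at a real time lies on one of these paths. ∎

*Proof of Corollary 4.* Apply Theorem 1 with $B_2=B$ and $T(\zeta,\tau)=(\beta(\zeta-V\tau),\gamma\tau)$, and restrict to $t=0$. Use the coupling of Section 1.2. By Theorem 3(c), the finitely many limiting paths that start in the disc stay bounded on a compact time interval and consist of simple zeros. Almost surely none starts on the boundary of the disc. Rouché's theorem gives eigenvalue branches that converge to them in a complex neighborhood of the interval. Cauchy's formula gives the convergence of the derivatives. ∎

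## 5. Conclusion: comments on the mechanism and its scope

Near a bulk point, only the smallest singular directions of $X+M-z$ matter. The Gaussian weight barely depends on their orientation, so a deterministic perturbation is seen through two independent Haar rotations. A bounded direction of size $N^{-1/2}$ becomes a Gaussian array, and a rank-one perturbation becomes a product of two Gaussian vectors.

This also explains the role of overlaps beyond first order. For $M=0$ and a traceless direction with $\operatorname{tr}BB^*=1$, Corollary 4 has $\gamma^2=1-|z|^2$, which is the limiting mean of $\mathscr O_{ii}/N$ for the Ginibre ensemble. The mean overlap thus sets the unit of time for the whole nonlinear motion. It vanishes at the unit circle, in agreement with the freezing at the edge discussed in [DFT].

The results concern the bulk and entries satisfying (1). The conjecture of [FL] also covers real matrices away from the real axis and bi-unitarily invariant ensembles, and we do not prove those cases. Theorem 2 concerns finitely many times and makes no claim of tightness in path space.

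## 6. Appendix: asymptotics of the hard edge kernel

*Proof of Lemma 6.* Put $f(u)=\operatorname{tr}\log(A^*A+u)-u$. The squared singular values of a shifted complex Gaussian matrix form a determinantal process [DF]. For the points $yN^2s_j^2/\sigma^2$, the kernel is, up to conjugation,
$$
K_N(r,r')=\frac1y\int_0^\infty du\oint\frac{dv}{2\pi i}\;\frac{e^{N(f(u)-f(v))}}{u-v}\,J_0\big(2\sqrt{ur/y}\big)J_0\big(2\sqrt{vr'/y}\big).
$$
The contour encloses the eigenvalues of $-A^*A$ but not $u$. We use the saddle point method, as in [FoL], and keep track of the dependence on $\sigma$. Note that $f'(y)=0$.

Let $R=3(\|A\|^2+1)$. Deform the contour into the segment from $y-iR$ to $y+iR$, joined to two horizontal rays going to the left. For $u<y$ this crosses the pole $v=u$. The residues contribute
$$
\frac1y\int_0^yJ_0\big(2\sqrt{ur/y}\big)J_0\big(2\sqrt{ur'/y}\big)\,du=\mathsf K(r,r').
$$

To bound the remaining integral, we use the following estimates.

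- For $u>0$, we have $f''(u)\le-(\|A\|^2+u)^{-2}$. Hence $f(y)-f(u)\ge N^{-C\varepsilon}\min(|u-y|^2,|u-y|)$.
- For $v=y+is$ with $|s|\le R$, we have $\operatorname{Re}f(v)-f(y)=\frac12\operatorname{tr}\log\big(1+s^2(A^*A+y)^{-2}\big)\ge N^{-C\varepsilon}s^2$.
- For $v=y-s\pm iR$ with $s\ge0$, we have $\operatorname{Re}f(v)-f(y)\ge\log3+s$.

The first Bessel factor is at most $1$ in modulus. The second is at most $\exp(2\sqrt{r'}\,|v-y|/y)$, which these decay estimates absorb when $r'\le N^{1/2}$.

The horizontal rays therefore contribute an exponentially small amount. The segment contributes $\lesssim N^{-1/2}$, because $1/|u-v|$ is integrable at the crossing and both variables are localized at scale $\lesssim N^{-1/2}$. Thus
$$
K_N(r,r')=\mathsf K(r,r')+O_\lesssim(N^{-1/2})\qquad(r,r'\le N^{1/2}).
$$

By the Cauchy–Schwarz inequality, $|\mathsf K(r,r')|\le C(1+r)^{-1/4}(1+r')^{-1/4}$. The same bound then holds for $K_N$ in this range. Taking determinants gives the convergence of the point processes and the bounds on their correlation functions. By (12), $y/\sigma^2=x+o(1)$, so both conclusions pass to the points $r_j$. ∎
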